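# Paying only for the explored clusters: the multiplicity cost of hierarchical testing with correlated variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A top-down search through a tree of clusters usually visits few of them, yet its multiplicity adjustment grows with the total number of variables. We ask what it costs to adjust only for the clusters visited. For partial F-tests in a Gaussian linear model, the answer depends on how the visits are counted. A search at level $\lambda$ can make an error while rejecting fewer than $k$ clusters with probability of order at least $k^{7/4}\lambda$. If the clusters are counted at level $2\lambda$ instead, the Bonferroni bound $k\lambda$ holds up to logarithmic factors, for every design and every binary tree. Counting at level $\sqrt\lambda$ costs exactly one logarithm, and we determine the order of the cost over a range of intermediate levels. The resulting adjusted p-values control the familywise error rate in finite samples and can be combined with multi sample splitting.

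**Keywords and phrases:** Branch pruning; Familywise error rate; Hierarchical testing; Inheritance procedure; Linear model; Partial F-test; Sample splitting.

## 1 Introduction

Familywise error control in regression becomes expensive when many variables are examined. If the variables are strongly correlated, it is common to arrange them in a tree of clusters and to test from the root downwards, leaving each branch at its first non-significant cluster. In a sparse model this search sees a small part of the tree. The multiplicity adjustment nevertheless charges for all of it.

Our setting is the model
$$Y=X\beta^0+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\sigma^2I),\tag{1}$$
with $m$ variables and unknown $\sigma$. In a high-dimensional problem, these are the variables that survive screening on another part of the sample. For a cluster $C$, the hypothesis $H_{0,C}$ says that $\beta^0_j=0$ for all $j\in C$. Let $\mathcal F$ be the collection of clusters whose hypothesis is false, and call the other clusters null. The familywise error rate (FWER) is the probability of rejecting a null cluster.

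In the inheritance procedure used by Mandozzi and Bühlmann (2015), a single variable starts with the share $\alpha/m$ of the level. It receives more from branches that have been rejected in full, while null branches keep their shares. The gain is accordingly small: in their simulations with low signal, the average number of minimal true detections rises from 4.00 to 4.06.

This suggests a question. Test every cluster at the same level $\lambda$. *How likely is it that the search makes an error and yet stays within $k$ clusters?* For $k$ tests fixed in advance, the probability of an error is at most $k\lambda$. A similar bound for the search would allow us to adjust for the number of explored clusters instead of $m$.

We measure the size of the search at a level $a\ge\lambda$. For small $\lambda$, with $m$ at most polynomial in $1/\lambda$ and $k$ in the range specified below, the worst-case probability behaves as follows.

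- For $a=\lambda$, it is at least of order $k^{7/4}\lambda$.
- For $a=2\lambda$, it is at most of order $k\lambda\log^5(1/\lambda)$.
- For $a=\sqrt\lambda$, it is exactly of order $k\lambda\log(1/\lambda)$.

The upper bounds need no assumption on the correlations, the sparsity, the signal strength or the balance of the tree.

**Relation to other work.** The procedures of Meinshausen (2008), Goeman and Solari (2010), Goeman and Finos (2012) and Mandozzi and Bühlmann (2015) use only the validity of each p-value. Under that assumption alone, a factor of order $m$ cannot be avoided (Proposition 1).

Reusing the level of non-rejected branches has been proposed before. Renaux and Bühlmann (2021, Theorem 1 of the arXiv version) state FWER control for such a rule, but this cannot hold as stated. With one strong variable in a balanced tree, their rule tests $\log_2m$ null siblings at level $\alpha/2$ each (their Figure 2). For an orthogonal design with known variance, its FWER then tends to $1-(1-\alpha/2)^{\log_2m}$ as the signal grows. Bowers, Kim and Chen (2026) proposed another pruning rule and withdrew its guarantee after a counterexample. They also point to the difficulty that an ancestor's statistic contains the data of its null descendants.

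Lahouel, Geman and Younes (2015) handle this dependence for hierarchies with two levels, under independent covariates or permutation invariance. Their adjustment involves the cell size times a bound on the number of active cells. Bogomolov et al. (2021) control different, selective error rates on trees. Sengupta and Janson (2026) obtain exact FWER control for single variables, with weights learned by resampling given a null sufficient statistic; see also Fithian and Lei (2022). We borrow that resampling as a device in the proof. Our procedure itself uses only the ordinary F-test p-values. We know of no earlier determination of the worst-case probability above.

**Outline of the paper.** Section 2 defines the procedure, and Section 3 gives its error control. Section 4 contains the lower bounds, and Section 5 compares power with the inheritance procedure. The longer proofs are collected in the Appendix.

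## 2 A construction based on counting explored clusters

We work under two assumptions.

**(H1)** *Design property:* $X$ is a fixed $n\times m$ matrix of rank $m$, and $\nu=n-m\ge m$.

**(H2)** *Tree property:* The collection $\mathcal C$ of clusters is a fixed binary tree with root $\{1,\dots,m\}$. Its leaves are the singletons, and every other cluster is the disjoint union of its two children.

The letters $c$ and $K$ denote positive absolute constants, which may change from line to line.

### 2.1 Testing and p-values

Let $p_C$ be the p-value of the partial F-test of $H_{0,C}$. The hierarchical p-value is
$$q_C=\max\{p_D:\ D\in\mathcal C,\ D\supseteq C\}.$$

### 2.2 The size of the search

The unadjusted top-down search at level $a$ rejects $\mathcal R(a)=\{C:q_C\le a\}$. Put
$$N(a)=1+|\mathcal R(a)|.$$
The number of tests it performs lies between $N(a)/2$ and $2N(a)$. The event of interest is
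$$\mathcal E(\lambda,a,k)=\{\mathcal R(\lambda)\not\subseteq\mathcal F,\ N(a)\le k\}.$$
Throughout, we write
$$L=\log(1/\lambda),\qquad g=\log(a/\lambda),\qquad M=\log(2m/\lambda).$$

### 2.3 The procedure

For a sufficiently large absolute constant $K_0$, define two adjusted p-values:
$$\tilde p^{\,\mathrm I}_C=\min\{1,\ K_0\,q_C\,N(\sqrt{q_C})\,\log(2m/q_C)\},$$
$$\tilde p^{\,\mathrm{II}}_C=\min\{1,\ K_0\,q_C\,N(2q_C)\,\log(2m/q_C)\log^4(2/q_C)\}.$$
Rules I and II reject $C$ when the respective value is at most $\alpha$. Both values are nondecreasing in $q_C$, so the rejections respect the hierarchy.

Under these rules, further significant clusters make the adjustment more severe. This is the reverse of the monotonicity property (A4) of Mandozzi and Bühlmann (2015), so their proof of error control does not apply.

## 3 Familywise error control

The following inequality is the basis of both rules.

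**Theorem 1.** *Assume (H1) and (H2). For all $0<\lambda<a\le\sqrt\lambda$ and $k\ge1$,*
$$\mathbb P[\mathcal E(\lambda,a,k)]\le K\,k\lambda\,M\,(L/g)^4 .$$

The idea is that an unusually large null statistic corresponds to moving the data a distance of order $\sqrt L$. Such a move can change the outcome of many low-dimensional tests. It is very unlikely to carry the p-value of a cluster with many more than $M(L/g)^4$ variables from $\sqrt{a\lambda}$ to $a$. The large clusters therefore give a count that a false rejection cannot substantially reduce.

Choosing $\lambda$ and $k$ from the data costs only a constant factor.

**Theorem 2.** *There is an absolute constant $K_0$ such that, under (H1) and (H2), each of Rules I and II has FWER at most $\alpha$, for all $\alpha\in(0,1)$, $\beta^0$ and $\sigma$.*

The two theorems are proved in Sections 7.2 and 7.3.

### 3.1 Screening and aggregation

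Suppose now that the number of variables is arbitrary. Split the sample $B$ times, independently of $Y$. In split $b$, use the first part to select a set $\hat S^{(b)}$ that contains all active variables with probability at least $1-\delta$. Assume that the second part, restricted to $\hat S^{(b)}$, always satisfies (H1). For equal halves this allows $|\hat S^{(b)}|\le n/4$.

The distinct nonempty sets $C\cap\hat S^{(b)}$ form a binary tree. Apply either rule to this tree on the second part, at level $\gamma\alpha$, where $\gamma\in(0,1]$ is fixed. Reject $C$ if $C\cap\hat S^{(b)}$ is rejected in at least $\gamma B$ splits.

**Corollary 1.** *This procedure has FWER at most $\alpha+\delta/\gamma$.*

*Proof.* We use the argument of Meinshausen, Meier and Bühlmann (2009). Conditioning on the first part and applying Theorem 2, each split makes a false rejection with probability at most $\gamma\alpha+\delta$. An aggregated false rejection requires $\gamma B$ such splits. Markov's inequality gives the claim. ∎

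## 4 Some adjustments that are too small

### 4.1 Arbitrary valid p-values

Theorem 1 depends on the joint distribution of the F-statistics.

**Proposition 1.** *Let $m\ge2$ be a power of two and $\lambda\le2/m$. On the balanced tree there are valid p-values such that, for all $a\in[\lambda,1)$,*
$$\mathbb P[\mathcal E(\lambda,a,2+\log_2m)]=m\lambda/2.$$

*Proof.* Let each bottom pair contain one active and one null variable. Assign disjoint events of probability $\lambda$ to the null variables. On the event of variable $j$, set $p_C=\lambda$ for all $C\ni j$. In all other cases set $p_C=1$. The only null clusters are the null singletons, and their p-values are valid. Each event gives a false rejection with $N(a)=2+\log_2m$. ∎

### 4.2 Orthogonal designs

**Proposition 2.** *For small $\lambda$ and $L\le k\le1/\lambda$, there is a model satisfying (H1) and (H2), with orthogonal design and $m\le\lambda^{-2}$, such that*
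$$\mathbb P[\mathcal E(\lambda,\sqrt\lambda,k)]\ge(1-\lambda^c)(1-e^{-ck\lambda L}).$$

Hence the logarithm in Rule I is necessary, even at a fixed level $\alpha$. Suppose it is replaced by a function that is $o(\log x)$ as its argument $x$ tends to infinity. Let $\lambda\to0$, and let $k\lambda L\to\infty$ slowly enough. On $\mathcal E(\lambda,\sqrt\lambda,k)$ the modified rule then makes a false rejection, so its FWER tends to one.

### 4.3 Correlated designs

Let $\Psi(\lambda,a,k)$ be the supremum of $\mathbb P[\mathcal E(\lambda,a,k)]$ over all models that satisfy (H1), (H2) and $m\le\lambda^{-2}$.

**Theorem 3.** *Let $\lambda$ be sufficiently small and $L^3\le k\le\lambda^{-1/200}$.*

*(i) If $\sqrt L\le g\le L/2$, then*
$$c\,k\lambda\,\frac{L^5}{g^4}\ \le\ \Psi(\lambda,a,k)\ \le\ K\,k\lambda\,\frac{L^5}{g^4}.$$

*(ii) If the search is counted at its own level, then*
$$\Psi(\lambda,\lambda,k)\ge c\,k^{7/4}\lambda .$$

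Part (i) shows that the fourth power in Theorem 1 is sharp. Part (ii) shows that $N(2q_C)$ in Rule II cannot be replaced by $N(q_C)$, whatever the constant and the power of the logarithm. Indeed, take $k=\lambda^{-1/200}$. On $\mathcal E(\lambda,\lambda,k)$, the adjusted value $K_0q_CN(q_C)\log^r(2m/q_C)$ of some null cluster is at most $\alpha=K_0k\lambda(4L)^r$, and this is $o(k^{7/4}\lambda)$.

The constructions are given in Sections 7.4 and 7.5.

## 5 Power

Up to logarithms, Rule II adjusts for the number of *false* hypotheses, without knowing that number.

**Proposition 3.** *Assume (H1) and (H2), let $f=|\mathcal F|+1$, and let $\lambda\in(0,1)$ satisfy*
$$K_0f\lambda\log(2m/\lambda)\log^4(2/\lambda)\le\alpha.$$
*With probability at least $1-2f\lambda$, Rule II rejects every cluster in $\mathcal R(\lambda)$.*

*Proof.* There are at most $f$ maximal null clusters. With the stated probability, none has p-value at most $2\lambda$. Then $\mathcal R(2\lambda)\subseteq\mathcal F$, so $N(2\lambda)\le f$. Monotonicity of the adjusted p-value completes the proof. ∎

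As an example, take a balanced tree with one active variable. Let this variable have correlation $\varrho$ with its sibling, and let all other pairs of columns be orthogonal. Denote the noncentrality of its t-statistic by $\xi$. For given $m$ and $\xi$, the p-values of its ancestors tend to zero in probability as $\varrho\to1$. We take $\varrho$ that close to one and let $m\to\infty$ with $\alpha$ fixed.

Here $f=2+\log_2m$, and Proposition 3 allows $\lambda=(\log m)^{-2-o(1)}$. Rule II therefore detects the variable with probability tending to one if $\xi\ge3\sqrt{\log\log m}$.

The inheritance procedure with Shaffer improvement, applied to the same p-values, tests the variable at level at most $2\alpha/m$ unless it has already made an error. Its power is at most $\alpha+o(1)$ even for $\xi=\sqrt{\log m}$.

## 6 Conclusions

For partial F-tests, the multiplicity cost of a hierarchical search is governed by the size of the search, provided that this size is measured at a more lenient level than the one used for rejection. Doubling the level is enough to reduce the excess over the Bonferroni bound from a power of $k$ to logarithmic factors.

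These results concern orders of magnitude. We have not evaluated $K_0$, and the value given by the proof would be too large for routine use. The new rules do not dominate the inheritance procedure, although one can run both at level $\alpha/2$ and unite the rejections. The exact order of $\Psi$ for $g<\sqrt L$ remains open, including whether $7/4$ is the correct exponent at $g=0$.

## 7 Appendix

We may take $\sigma=1$. Write $\mu=X\beta^0$, and let $P_X$ project onto the column space of $X$. Let $V_C$ be the part of that space orthogonal to the columns outside $C$, and let $P_C$ project onto $V_C$. Then $\dim V_C=|C|$, the spaces are nested like the clusters, and $C$ is null exactly when $P_C\mu=0$. Put
$$T_C=\|P_CY\|^2,\qquad s^2=\|(I-P_X)Y\|^2/\nu,\qquad G_C=T_C/s^2.$$

Let $y_d(t)$ be the upper $e^{-t}$-quantile of $G=\nu\chi_d^2/\chi_\nu^2$, with independent numerator and denominator. Thus $p_C\le e^{-t}$ exactly when $G_C\ge y_{|C|}(t)$. For $\nu=\infty$ we read $G=\chi^2_d$.

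We use the bounds of Laurent and Massart (2000, Lemma 1):
$$\mathbb P[\chi_d^2> d+2\sqrt{dx}+2x]\le e^{-x},\qquad \mathbb P[\chi_d^2< d-2\sqrt{dx}]\le e^{-x}.\tag{2}$$

### 7.1 Quantiles of the F-statistic

**Lemma 1.** *Let $1\le d\le\nu\le\infty$.*

*(a) If $\log2\le t\le c\nu$, then $|\sqrt{y_d(t)}-\sqrt d|\le K\sqrt t$.*

*(b) If $d\ge3$ and $1\le t'\le t$, then $y_d(t)-y_d(t')\ge c(t-t')\sqrt{d/t}$.*

*(c) If $\nu=\infty$, $d\ge t\ge4$ and $t/2\le t'\le t$, then $y_d(t)-y_d(t')\le K(t-t')\sqrt{d/t}$.*

*Proof.* In (a) and (b), the case $\nu=\infty$ follows by a limit.

(a) By (2), both $|\chi_d-\sqrt d|$ and $|\chi_\nu-\sqrt\nu|$ are at most $2\sqrt{t+2}$, except with probability $4e^{-t-2}<e^{-t}\le1/2$. For small $c$ we then have $\chi_\nu\ge\sqrt\nu/2$. Since $d\le\nu$, it follows that $|\sqrt G-\sqrt d|\le K\sqrt t$. This bounds the quantile on both sides.

(b) Let $W=\nu\log(1+G/\nu)$. Since $e^{-W/\nu}$ is Beta$(\nu/2,d/2)$, the density of $W$ is proportional to $e^{-\phi}$, where
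$$\phi(x)=x/2-(d/2-1)\log(1-e^{-x/\nu}).$$
The function $\phi''$ is positive and decreasing. At the mode $x_0=\nu\log(1+(d-2)/\nu)$,
$$\phi''(x_0)=\frac{1+(d-2)/\nu}{2(d-2)}\le\kappa:=\frac3d.$$

Let $x(t)$ be the upper $e^{-t}$-quantile of $W$, and put $x_1=\max\{x(t),x_0\}$. Convexity gives $\mathbb P[W>x_1]\le e^{-(\phi(x_1)-\phi(x_0))}$. Hence $\phi(x_1)-\phi(x_0)\le t$, and
$$\phi'(x_1)^2=2\int_{x_0}^{x_1}\phi'\phi''\le2\kappa t.$$
The derivative $x'(t)$ is the reciprocal of the hazard rate at $x(t)$, and a log-concave density has an increasing hazard rate. For $t\ge1$, therefore,
$$x'(t)\ge\int_0^\infty e^{-(\phi(x_1+z)-\phi(x_1))}dz\ge\int_0^\infty e^{-\sqrt{2\kappa t}\,z-\kappa z^2/2}dz\ge c\sqrt{d/t}.$$
Since $dG/dW\ge1$, the same bound holds for $y_d'(t)$. Integration gives (b).

(c) The $\chi^2_d$ density is log-concave, so $y_d$ is concave. Its slope on $[t/2,t]$ is at most $(y_d(t/2)-y_d(1))/(t/2-1)$. By (a), this is at most $K\sqrt{d/t}$. ∎

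### 7.2 Proof of Theorem 1

We prove a slightly stronger statement, which is also needed for Theorem 2.

**Lemma 2.** *There are absolute constants $A$ and $\lambda_0\le1/2$ with the following property. Let $\lambda\le\lambda_0$, $\lambda<a\le\sqrt\lambda$ and $J\ge M(L/g)^4$. For $j\ge1$ define*
$$\Omega_j=\{D\in\mathcal R(\sqrt{a\lambda}):|D|\ge Aj^2J\},\qquad \omega_j=1+|\Omega_j|.$$
*Then*
$$\mathbb P[\mathcal E(\lambda,a,k)]\le A\lambda J+4AJ\sum_{j\ge1}j^2\lambda^j\,\mathbb E[\omega_j1\{\omega_j\le k\}].\tag{3}$$

Theorem 1 follows by taking $J=M(L/g)^4$ and bounding each expectation by $k$. For $\lambda>\lambda_0$ it is trivial when $K$ is large.

*Proof.* The constants $c,K$ below do not depend on $A$, which is chosen last. Let $\mathcal M$ be the collection of maximal null clusters. These are disjoint, and $\mathcal R(\lambda)\not\subseteq\mathcal F$ implies $q_C\le\lambda$ for some $C\in\mathcal M$. If $m\le AM$, the bound $m\lambda$ proves (3). We thus assume $\nu\ge m>AM$.

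**A coupling.** Fix $C\in\mathcal M$ and write
$$Y=Z+\rho u+\zeta\bar u,\qquad Z=(P_X-P_C)Y,\quad \rho u=P_CY,\quad \zeta\bar u=(I-P_X)Y,$$
with unit vectors $u,\bar u$ and $\rho,\zeta>0$. Because $C$ is null, the five quantities $Z$, $u$, $\bar u$, $\rho^2+\zeta^2$ and $p_C$ are independent. They determine $Y$.

Obtain $Y'$ by replacing $p_C$ with an independent uniform variable $p'_C$. Then $Y'$ has the law of $Y$, the variable $p_C$ is independent of $Y'$, and $p'_C$ is independent of $Y$. Primes will mark quantities computed from $Y'$.

Let $\Gamma_C$ be the event that $|s'^2-1|\le K\sqrt{M/\nu}$ and that every cluster $D$ with $|D|\ge M$ satisfies
$$T'_D\ge|D|+\tfrac12\|P_D\mu\|^2-16\sqrt{|D|M},\qquad \langle P_D(Z-\mu),u\rangle\ge-\sqrt{6M}.\tag{4}$$
To bound its probability, use (2) with $x=3M$ for $s'^2$. For the first part of (4), expand $\|P_D\mu+P_D(Y'-\mu)\|^2$, and apply the Gaussian tail bound to the cross term and (2) to the quadratic term. For the second part, the inner product is, given $u$, centered Gaussian with variance at most one. As there are $2m-1$ clusters,
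$$\mathbb P[\Gamma_C^c]\le6me^{-3M}\le\lambda/m.$$
For large $A$ we have $1/2\le s'^2\le2$ on $\Gamma_C$.

For $j\ge1$ with $jL\le M$, let $E_{C,j}$ be the intersection of $\Gamma_C$ with
$$\{q_C\le\lambda,\quad N(a)\le k,\quad \lambda^{j+1}<p_C\le\lambda^j,\quad 1/4\le p'_C\le1/2\}.$$
The event that some $C\in\mathcal M$ has $p_C\le\lambda/m$ has probability at most $\lambda$. By the independence of $p'_C$ and $Y$,
$$\mathbb P[\mathcal E(\lambda,a,k)]\le5\lambda+4\sum_j\sum_{C\in\mathcal M}\mathbb P[E_{C,j}].\tag{5}$$
The next four steps take place on $E_{C,j}$. Put $t=2jL\le2M$, so that $p_C>e^{-t}$.

**Step 1: the data move little.** We have $y_{|C|}(\log2)\le G'_C\le G_C\le y_{|C|}(t)$. By Lemma 1(a),
$$\sqrt{G_C}-\sqrt{G'_C}\le K\sqrt t,\qquad G_C-G'_C\le K\sqrt{t(|C|+t)}.\tag{6}$$
The quantity $\rho^2+\zeta^2=s^2(\nu+G_C)$ is the same for $Y$ and $Y'$. Hence $s\le s'$ and $\rho\ge\rho'$. Since $\rho=s\sqrt{G_C}$,
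$$0\le h:=\rho-\rho'\le s'\big(\sqrt{G_C}-\sqrt{G'_C}\big)\le K\sqrt t.\tag{7}$$

**Step 2: large ancestors remain significant.** We claim that
$$D\supseteq C\ \text{ and }\ |D|\ge Aj^2J|C|\quad\Longrightarrow\quad p'_D\le\sqrt{a\lambda}.\tag{8}$$
Let $d=|D|$, and suppose that $p'_D>\sqrt{a\lambda}$. Then $G'_D<y_d(L-g/2)\le K\nu$. Since $V_C\subseteq V_D$, the quantity
$$s^2(\nu+G_D)=\|P_DZ\|^2+\rho^2+\zeta^2$$
is also the same for $Y$ and $Y'$. Consequently
$$G_D-G'_D=\frac{\nu+G'_D}{\nu+G'_C}\,(G_C-G'_C)\le K\sqrt{t(|C|+t)}.$$
On the other hand, $q_C\le\lambda$ gives $G_D\ge y_d(L)$. Lemma 1(b) then yields $G_D-G'_D\ge cg\sqrt{d/L}$. Together,
$$d\le KLt(|C|+t)/g^2\le Kj(L/g)^2M|C|\le KjJ|C|.$$
For large $A$ this is a contradiction.

**Step 3: large clusters are counted.** We claim that $\Omega'_j\subseteq\mathcal R(a)$. Take $D\in\Omega'_j$, which need not be related to $C$. Put
$$d=|D|\ge M,\qquad x=G'_D-y_d(L-g/2)\ge0.$$
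Lemma 1(a), the bound on $s'^2$ and $d\le\nu$ give $T'_D\le d+K\sqrt{dM}+2x$. By (4), $\|P_D\mu\|^2\le4x+K\sqrt{dM}$, and therefore
$$\langle P_DZ,u\rangle\ge-2\sqrt x-K(dM)^{1/4}.$$
Moreover,
$$T_D-T'_D=2h\langle P_DZ,u\rangle+(\rho^2-\rho'^2)\|P_Du\|^2\ge2h\langle P_DZ,u\rangle.$$
Using $s\le s'$ and $s'^2\ge1/2$, we obtain
$$G_D\ge T_D/s'^2\ge y_d(L-g/2)+x-8h\sqrt x-Kh(dM)^{1/4}.$$
Now $x-8h\sqrt x\ge-16h^2$. With (7) and $t\le2M\le2\sqrt{dM}$, this gives
$$G_D\ge y_d(L-g/2)-K\sqrt{jL}\,(dM)^{1/4}.$$

By Lemma 1(b), $y_d(L-g/2)-y_d(L-g)\ge cg\sqrt{d/L}$. This exceeds the subtracted term once $d\ge Kj^2M(L/g)^4$, which holds for large $A$. Thus $p_D\le a$.

The collection $\Omega'_j$ contains all ancestors of its members, so the claim follows. In particular, $\omega'_j\le N(a)\le k$.

**Step 4: few null clusters are exposed.** A binary tree has exactly $\omega_j$ maximal clusters outside $\Omega_j$. Call a member $C$ of $\mathcal M$ *exposed* if it lies in one of these clusters $D$ and $|D|<Aj^2J|C|$. Because the members of $\mathcal M$ are disjoint, at most $Aj^2J\omega_j$ of them are exposed, whatever the data.

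On $E_{C,j}$, the cluster $C$ is exposed for the data $Y'$. Indeed, $p'_C\ge1/4>\sqrt{a\lambda}$ for small $\lambda_0$, so $C\notin\Omega'_j$. Let $D\supseteq C$ be maximal outside $\Omega'_j$. All strict ancestors of $D$ belong to $\Omega'_j$. Hence either $|D|<Aj^2J$ or $p'_D>\sqrt{a\lambda}$. By (8), both cases imply $|D|<Aj^2J|C|$.

**Summation.** Since $p_C$ is independent of $Y'$, and $Y'$ has the law of $Y$, Steps 3 and 4 give
$$\mathbb P[E_{C,j}]\le\lambda^j\,\mathbb P[C\text{ is exposed for }Y,\ \omega_j\le k].$$
The sum over $C\in\mathcal M$ is at most $Aj^2J\lambda^j\,\mathbb E[\omega_j1\{\omega_j\le k\}]$. Inserting this in (5) proves (3). ∎

### 7.3 Proof of Theorem 2

Let $\lambda_i=2^{-i/2}$ and $M_i=\log(2m/\lambda_i)$. Choose
$$a_i=\sqrt{\lambda_{i+1}},\quad J_i=256M_i\quad\text{for Rule I},\qquad a_i=2\lambda_{i+1},\quad J_i=i^4M_i\quad\text{for Rule II}.$$
There is an absolute $i_0$ such that, for $i\ge i_0$, Lemma 2 applies to $(\lambda_i,a_i,J_i)$ and the numbers $x_i=\lambda_iJ_i$ satisfy
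$$x_{i+1}/x_i\le2^{-1/2}(1+1/i)^5\le0.9.$$
For large $K_0$, rejection of $C$ forces $q_C\le\lambda_{i_0}$.

Suppose that a null cluster $C$ is rejected and $\lambda_{i+1}<q_C\le\lambda_i$. The definition of the rule gives $x_iN(a_i)\le\alpha'$, where $\alpha'=K\alpha/K_0$. Thus $x_i\le\alpha'$, and $\mathcal E(\lambda_i,a_i,\alpha'/x_i)$ occurs. Write $\omega_{j,i}$ for the variable $\omega_j$ of Lemma 2 at index $i$. Summing (3) over $i\ge i_0$,
$$\mathrm{FWER}\le A\sum_ix_i1\{x_i\le\alpha'\}+4A\sum_{j\ge1}j^22^{1-j}\,\mathbb E\sum_ix_i\omega_{j,i}1\{x_i\omega_{j,i}\le\alpha'\}.$$

As $i$ grows, the level $\sqrt{a_i\lambda_i}$ decreases and $J_i$ increases, so $\omega_{j,i}$ is nonincreasing. Each sum over $i$ therefore starts with a term of at most $\alpha'$ and decays with ratio at most $0.9$. It is thus at most $10\alpha'$. We obtain $\mathrm{FWER}\le490A\alpha'$, which is at most $\alpha$ for large $K_0$. ∎

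### 7.4 Proof of Proposition 2

Two reductions serve here and in Section 7.5.

First, we may work with $\nu=\infty$. Appending zero rows to $X$ leaves the joint law of the $T_C$ unchanged, while $s\to1$ and the quantiles converge. Since each $T_C$ has a continuous law, the probability of $\mathcal E$ converges. Also, (H1) eventually holds.

Second, our trees consist of $r=\lfloor k/4\rfloor$ blocks $D_1,\dots,D_r$, each with $d$ variables and its own binary tree. To join the blocks, add a variable $0$ orthogonal to all others, and the clusters $\{0\}\cup D_1\cup\dots\cup D_i$ for $0\le i\le r$. As the coefficient of variable $0$ tends to infinity, all these clusters belong to $\mathcal R(\lambda)$ with probability tending to one. Up to an arbitrarily small error probability, $N(a)$ is then $r+2$ plus the contributions of the blocks. A block contributes fewer than $2d$ clusters, and none if $p_{D_i}>a$.

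Define $\tau$ by $\mathbb P[|\mathcal N(0,1)|\ge\tau]=\lambda$. Then $\tau^2=(2-o(1))L$ and $\tau^2\le2L$.

For Proposition 2, take an orthonormal design and $d=\lfloor L/1000\rfloor$. In each block, the scores $z_j=X_j^TY$ are independent with variance one. Give $z_1$ the mean $\sqrt L/2$ and all others the mean zero. The clusters of the block are the singletons and the initial segments $\{1,\dots,j\}$.

Call a block *bad* if $z_1^2\ge L/8$ and $|z_j|\ge\tau$ for some $j\ge2$. This has probability between $c\lambda L$ and $1/2$. In a bad block, every strict ancestor of $\{j\}$ within the block has statistic at least
$$\tau^2+L/8\ge2.1L\ge y_d(L),$$
where the last step uses (2). So $\{j\}$ is falsely rejected at level $\lambda$.

Next, $y_d(L/2)\ge y_1(L/2)\ge0.81L$ for small $\lambda$. For a block to be significant at level $\sqrt\lambda$, its noise vector must therefore have norm at least $0.4\sqrt L$. By (2), this has probability at most $\lambda^{1/25}$.

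Some block is bad with probability at least $1-e^{-ck\lambda L}$. Condition on the index of the first bad block. By independence, each other block is then significant at level $\sqrt\lambda$ with probability at most $2\lambda^{1/25}$. By Markov's inequality, these blocks together contribute at most $k/4$ clusters, except with probability $4d\lambda^{1/25}\le\lambda^c$. Outside this exception,
$$N(\sqrt\lambda)\le r+2+2d+k/4\le k.$$
Finally, $m=1+rd\le\lambda^{-2}$. The errors from the two reductions are absorbed by decreasing $c$. ∎

### 7.5 Proof of Theorem 3

We construct blocks whose statistics nearly coincide. A large null score then lets its own block pass while all other blocks fail.

**Lemma 3.** *There are absolute constants $A_1\ge1$ and $0<c_1\le1/4$ such that the following holds for small $\lambda$. If $0\le g\le L/2$, $k\le\lambda^{-1/200}$, and the integer $d$ satisfies $A_1L\le d\le k/4$ and $dg^4\le c_1L^5$, then*
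$$\Psi(\lambda,a,k)\ge c\,k\lambda\,d\,\pi,\qquad\text{where }\pi=\min\{1,L^{3/4}d^{-1/4}\}.$$

*Proof.* We use the reductions of Section 7.4 and specify the design through its dual basis. Given linearly independent vectors $v_j$, choose the columns of $X$ in their span so that $\langle X_i,v_j\rangle=1\{i=j\}$. Then
$$V_C=\operatorname{span}\{v_j:j\in C\},\qquad \beta^0_j=\langle v_j,\mu\rangle.$$
Any vector $\mu$ may be used, since projecting it onto this span changes no $T_C$.

It suffices that the vectors be independent within each block. To see this, add to every vector a small multiple of its own new orthogonal direction. This makes all vectors independent and preserves $\beta^0$. The statistics inside the blocks converge as the perturbation vanishes.

**The design.** Put $\theta^2=y_d(L)-d-\tau^2$. For large $A_1$ and small $\lambda$, Lemma 1(a) and (b) give
$$c_2\sqrt{dL}\le\theta^2\le K\sqrt{dL},\tag{9}$$
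where $c_2>0$ does not depend on $A_1$. Let $\ell=\lfloor\eta d\rfloor$ for a small absolute constant $\eta$. Take orthonormal vectors $e_0,\dots,e_r,w_1,\dots,w_{d-2}$, and set
$$\mu=\frac\theta{\sqrt2}\sum_{i=0}^re_i,\qquad e_i^\pm=\frac{e_i\pm e_0}{\sqrt2},\qquad v_{ij}=\frac{e_i^-+w_j}{\sqrt2}\quad(1\le i\le r,\ 1\le j\le\ell).$$
The block $D_i$ has two children.

- The first consists of $e_i^+,v_{i1},\dots,v_{i\ell}$. Its clusters are the singletons and the initial segments in this order.
- The second consists of $e_i^-,w_{\ell+1},\dots,w_{d-2}$, with any binary tree.

We have $\langle e_i^+,\mu\rangle=\theta$. All other vectors of the block are orthogonal to both $\mu$ and $e_i^+$, so their variables are null. The block spans $e_0,e_i,w_1,\dots,w_{d-2}$. Hence
$$T_{D_i}-T_{D_{i'}}=\langle e_i,Y\rangle^2-\langle e_{i'},Y\rangle^2.\tag{10}$$

Fix $(i,j)$, and condition on a value in $[\tau,\tau+1]$ of the standard normal score $z=\langle v_{ij},Y\rangle$. This interval has probability at least $\lambda/4$. Write $U=\langle e_i^+,Y\rangle\sim\mathcal N(\theta,1)$ and $\Delta=\theta\tau/6$.

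**The block is barely significant.** We have $T_{D_i}=U^2+z^2+\chi^2_{d-2}$, with independent terms. Thus
$$T_{D_i}-y_d(L)=(\chi^2_{d-2}-d)+(U^2-\theta^2)+(z^2-\tau^2).$$
With probability at least $1/2$, the last two terms sum to at most $K\sqrt d$ in absolute value. By Stirling's formula, for large $d$ the $\chi^2_{d-2}$ density is at least $c/\sqrt d$ within distance $(K+1)\sqrt d$ of $d$. By (9), $\Delta\ge cL^{3/4}d^{1/4}$. Therefore
$$y_d(L)\le T_{D_i}\le y_d(L)+\Delta\tag{11}$$
holds with conditional probability at least $c\pi$.

**The path inside the block is significant.** The other strict ancestors of $v_{ij}$ in the block have sizes $t+1\le\ell+1$ and statistics $U^2+z^2+\chi^2_{t-1}$. By (2), except with probability $(\ell+1)\lambda\le k\lambda$,
$$U\ge\theta-\sqrt{2L}\qquad\text{and}\qquad\chi^2_{t-1}\ge t-1-2\sqrt{tL}\ \text{ for all these }t.$$
For small $\eta$ and large $A_1$, (9) then gives
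$$U^2\ge\theta^2/2\ge2+2L+4\sqrt{(\ell+1)L}.$$
By (2) again, each of these statistics is at least $y_{t+1}(L)$.

**All other blocks fail.** Since $\langle e_i,v_{ij}\rangle=1/2$, we can write
$$\langle e_i,Y\rangle=\theta/\sqrt2+z/2+\xi_i,\qquad \langle e_{i'},Y\rangle=\theta/\sqrt2+\xi_{i'}\quad(i'\notin\{0,i\}).$$
The $\xi$'s are centered Gaussian, have variance at most one, and are independent of $z$. All have absolute value at most $\tau/8$, except with probability $2re^{-\tau^2/128}\le k\lambda^{1/100}$. Outside this exception, (10) gives
$$T_{D_i}-T_{D_{i'}}\ge(\theta/\sqrt2+3\tau/8)^2-(\theta/\sqrt2+\tau/8)^2\ge2\Delta.$$
Together with (11), this yields $T_{D_{i'}}\le y_d(L)-\Delta$. By Lemma 1(c) and $dg^4\le c_1L^5$ with $c_1$ small,
$$y_d(L)-y_d(L-g)\le Kg\sqrt{d/L}<\Delta.$$
Hence $p_{D_{i'}}>a$ for every other block.

**Summation.** Let $E_{ij}$ be the event that $z\in[\tau,\tau+1]$ and all three conclusions hold. On $E_{ij}$, the variable $v_{ij}$ is falsely rejected and $N(a)\le r+2+2d\le k$.

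The exceptional probabilities total at most $2\lambda^{1/200}$, whereas $\pi\ge\lambda^{1/800}$. Thus $\mathbb P[E_{ij}]\ge c\lambda\pi$.

Events with different $i$ are disjoint. For $j\ne j'$, the two scores have correlation $1/2$, and the Gaussian tail bound for their sum gives
$$\mathbb P[E_{ij}\cap E_{ij'}]\le e^{-2\tau^2/3}\le\lambda^{5/4}.$$
It follows that
$$\mathbb P\Big[\bigcup_{i,j}E_{ij}\Big]\ge r\,(c\,\ell\lambda\pi-\ell^2\lambda^{5/4})\ge c\,k\lambda d\pi.$$
Since $m=1+rd\le\lambda^{-2}$, the lemma is proved. ∎

We now deduce Theorem 3. The upper bound in (i) is Theorem 1, because $M\le4L$. For the lower bound there are two cases.

If $c_1L^5/g^4\ge2A_1L$, apply Lemma 3 with $d=\lfloor c_1L^5/g^4\rfloor$. Since $g\ge\sqrt L$, we have $d\le L^3/4\le k/4$ and $\pi=1$.

Otherwise $L^5/g^4\le KL$. Then Proposition 2 suffices, because $\mathcal E(\lambda,\sqrt\lambda,k)\subseteq\mathcal E(\lambda,a,k)$ and $k\lambda L\le1$.

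For (ii), apply Lemma 3 with $g=0$ and $d=\lfloor k/4\rfloor$, and use $\pi\ge k^{-1/4}$. ∎

## References

Bogomolov, M., Peterson, C. B., Benjamini, Y. and Sabatti, C. (2021). Hypotheses on a tree: new error rates and testing strategies. *Biometrika* 108, 575–590.

Bowers, J., Kim, D. and Chen, N. (2026). Detecting where effects occur by testing hypotheses in order. arXiv:2602.21068, with correction notice of August 2026.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Annals of Statistics* 50, 3091–3118.

Goeman, J. J. and Finos, L. (2012). The inheritance procedure: multiple testing of tree-structured hypotheses. *Statistical Applications in Genetics and Molecular Biology* 11(1).

Goeman, J. J. and Solari, A. (2010). The sequential rejection principle of familywise error control. *Annals of Statistics* 38, 3782–3810.

Lahouel, K., Geman, D. and Younes, L. (2015). Coarse-to-fine multiple testing strategies. arXiv:1509.03737.

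Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.

Mandozzi, J. and Bühlmann, P. (2015). A sequential rejection testing method for high-dimensional regression with correlated variables. arXiv:1502.03300.

Meinshausen, N. (2008). Hierarchical testing of variable importance. *Biometrika* 95, 265–278.

Meinshausen, N., Meier, L. and Bühlmann, P. (2009). P-values for high-dimensional regression. *Journal of the American Statistical Association* 104, 1671–1681.

Renaux, C. and Bühlmann, P. (2021). Efficient multiple testing adjustment for hierarchical inference. arXiv:2104.15028.

Sengupta, S. and Janson, L. (2026). Co-sufficient weighting: leveraging sparsity for more powerful variable selection in the linear model. arXiv:2610.42122.
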